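# NONDIFFERENTIABLE SYMMETRIC DUALITY WITH POLYNOMIAL DEGENERACY

Claude

*Autonomous unpublished manuscript*

We weaken the Hessian hypotheses in the strong duality theorems for the Wolfe and Mond-Weir symmetric pairs with support functions. The kernel is assumed convex-concave for the first pair, and satisfies a global pseudoconvexity-pseudoconcavity condition for the second. Its Hessian at a primal optimum may be singular, provided that its derivative along each degenerate direction is a polynomial. The optimal values then agree, and the dual value is attained when the support functions are polyhedral. For polynomial kernels satisfying the same condition, the Mond-Weir values agree as soon as one problem is feasible, and we determine exactly which support functions guarantee attainment.

### 1. INTRODUCTION

Mond and Schechter [12] added support functions of compact convex sets $C_1,C_2$ to the symmetric dual programs of [7] and [13]. Their strong duality theorems start from a primal optimum $(\bar x,\bar y,\bar z)$ and impose a condition on the kernel $k$ there. For the Wolfe pair $\nabla_2^2k$ must be nonsingular. For the Mond-Weir pair it must be definite, and $\nabla_2k\ne\bar z$ is required as well. These conditions fail even for linear programs. The pairs have since been extended to cones, to several objectives and to second order (see [8] and its references), but the extensions known to us retain a nonsingularity hypothesis. Older alternatives use strong convexity [2], or minimax theorems together with a condition that keeps the relevant maximisers bounded [9].

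Here we allow $k(\bar x,y)-y^T\bar z$ to be constant on half-lines issuing from $\bar y$, and call the nonnegative directions $d$ of these half-lines *degenerate*. Our main result, Theorem 2, concerns the Mond-Weir pair under the global pseudoconvexity hypothesis (H) below. It shows that there is no duality gap if $d^T\nabla_2k$ is a polynomial for each degenerate $d$, and gives conditions for dual attainment. The polynomial condition is vacuous when the Hessian is definite and automatic when $k$ is a polynomial. Theorem 1 is the counterpart for the Wolfe pair with a convex-concave kernel. Theorems 3 and 4 treat polynomial kernels, again under global pseudoconvexity, without assuming that an optimum exists.

Theorem 1 contains [12, Corollary 1], and Theorem 2 contains [12, Theorem 4] for kernels satisfying (H). In [12] pseudoconvexity is assumed only at feasible points. Example 3 shows that this does not suffice for our results. We do not extend the statement without convexity in [12, Theorem 2].

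The closest results on degenerate problems are Rockafellar's theorem on faithfully convex programs [15], the existence theorems for quasiconvex and convex polynomial programs in [1, 3, 10], and the intersection theorems of [4], with their applications to convex-concave functions. Lemma 1 adapts a known argument from this literature; see [10, Theorem 1 and Remark 6], from which we also take the word "rigid". Lemma 3 is modelled on facial reduction [5]. Since sums of pseudoconvex functions need not be pseudoconvex, we cannot recover multipliers by separation. We use instead a reflection argument (Lemmas 2 and 4).

We begin with notation and standard facts. Throughout, $k:R^n\times R^m\to R$ is continuously differentiable, $C_1\subset R^n$ and $C_2\subset R^m$ are nonempty compact convex sets, and $s(x|C)=\max\{x^Tw: w\in C\}$. For $w\in C_1$ and $z\in C_2$ put

$$f_{y,w}(x)=k(x,y)+x^Tw-s(y|C_2),\qquad h_{x,z}(y)=k(x,y)-y^Tz+s(x|C_1).$$

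Then

$$f_{y,w}(x)\le h_{x,z}(y).\tag{1}$$

A function $f$ is *pseudoconvex* if $(x-u)^T\nabla f(u)\ge0$ always implies $f(x)\ge f(u)$. Such a function is quasiconvex.

**Hypothesis (H).** For all $x\in R^n$, $y\in R^m$, $w\in C_1$ and $z\in C_2$, the function $f_{y,w}$ is pseudoconvex on $R^n$ and $h_{x,z}$ is pseudoconcave on $R^m$.

**Hypothesis (H+).** The same is assumed only of the $f_{y,w}$ with $y\ge0$ and the $h_{x,z}$ with $x\ge0$.

Both hold if $k$ is convex in $x$ and concave in $y$.

*Sion's theorem* [16] says that $\inf_A\sup_Bg=\sup_B\inf_Ag$ if $A$ and $B$ are convex, one of them is compact, and the real function $g(a,b)$ is lower semicontinuous and quasiconvex in $a$, and upper semicontinuous and quasiconcave in $b$. Under (H+) it gives, for $x\ge0$, convex $Y$ and compact convex $Z\subset C_2$,

$$\sup_{y\in Y}\,[k(x,y)-s(y|Z)]=\min_{z\in Z}\,\sup_{y\in Y}\,[k(x,y)-y^Tz].\tag{2}$$

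If a closed convex set contains a half-line with direction $d$, it contains the parallel half-line from each of its points, and $d$ is called a *recession direction*. We use *Helly's theorem* in the following form [14, Theorem 21.5]. Let $P$ be a polyhedron and let $S_i$ be closed convex sets, any finitely many of which have a common point in $P$. Then either all the $S_i$ have a common point in $P$, or $P$ and all the $S_i$ have a common recession direction $d$ such that $S_i+Rd\ne S_i$ for some $i$.

*Mirkil's theorem* [11] says that a closed convex cone in a finite-dimensional space is polyhedral if all its linear images in $R^2$ are closed.

Finally, if $C_2-R^m_+$ is a polyhedron, its vertices lie in $C_2$. There is then a polytope $Q\subset C_2$, which can be taken to contain any prescribed point of $C_2$, such that

$$s(y|Q)=s(y|C_2)\quad\text{for all }y\ge0.\tag{3}$$

### 2. A REDUCTION PROCEDURE

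A function $h$ is *flat along* $d$ if $h(y+td)=h(y)$ for all $y$ and all real $t$. It is *rigid along* $d$ if it is either flat along $d$ or unbounded on every half-line with direction $d$. It is *rigid* if it is rigid along every $d$. Note that a quasiconcave polynomial on $R$ which is bounded below is constant, since otherwise it would tend to $+\infty$ at both ends.

**LEMMA 1.** *Let $h:R^m\to R$ be differentiable and quasiconcave.*

(a) *If $d^T\nabla h$ is a polynomial, then $h$ is rigid along $d$.*

(b) *If $h$ is rigid along $d$ and bounded below on a half-line with direction $d$, then $h(y+td)$ is nondecreasing in $t$ for every $y$. Unless $h$ is flat along $d$, it tends to $+\infty$ for every $y$.*

(c) *If $h$ is rigid and bounded above on a nonempty polyhedron $P$, it attains its supremum on $P$.*

**PROOF:** (a) Suppose that $h$ is bounded on a half-line with direction $d$. It is a polynomial on the line containing that half-line, so it has a constant value $c$ there. If $h(y)<c$, the closed convex set $\{h\ge h(y)\}$ contains this line, and hence contains $y+Rd$. Thus $d^T\nabla h$ vanishes on the open set $\{h<c\}$. If that set is nonempty, $d^T\nabla h$ vanishes identically. If it is empty, then on each line parallel to $d$ the function $h$ is a quasiconcave polynomial bounded below, and so is constant.

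(b) If $h$ is not flat along $d$, it is unbounded above on the given half-line, and by quasiconcavity it tends to $+\infty$ there. Hence $d$ is a recession direction of every upper level set, which gives the monotonicity. Rigidity then gives the limit.

(c) Apply Helly's theorem to the sets $\{h\ge c\}$ with $c<\sup_Ph$. If they share a recession direction $d$ with $P$, then $h$ is bounded on a half-line with direction $d$, and so is flat along $d$. □

**LEMMA 2.** *Assume (H), and let $d^T\nabla_2k$ be a polynomial in $(x,y)$. Fix $u,x\in R^n$, $y\in R^m$ and $z\in C_2$. Suppose that for every $\theta>0$ the function*

$$t\mapsto k(u-\theta(x-u),\,y+td)-t\,d^Tz$$

*is bounded below on $R$. Then $h_{x,z}$ is flat along $d$.*

**PROOF:** The displayed function is a quasiconcave polynomial, so it is constant. Thus $d^T\nabla_2k(u-\theta(x-u),y+td)=d^Tz$ for all $t$ and all $\theta>0$. This polynomial identity also holds at $\theta=-1$. Hence $h_{x,z}$ is constant on $y+Rd$, and Lemma 1(a) applies. □

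For the next two lemmas let $X\subset R^n_+$ be a polyhedron and $Z\subset C_2$ a compact convex set such that

$$\lambda=\inf_{(x,z)\in X\times Z}\ \sup_{y\ge0}h_{x,z}(y)\tag{4}$$

is finite. Let $E$ be a set of directions of one of the following two kinds.

(i) $E=R^m_+$.

(ii) For some $(\bar x,\bar z)\in X\times Z$ the function $\bar h=h_{\bar x,\bar z}$ attains the maximum value $\lambda$ on $R^m_+$, and $E$ consists of the nonnegative recession directions of $\{\bar h\ge\lambda\}$.

**LEMMA 3.** *Assume (H+), and let every $h_{x,z}$ with $(x,z)\in X\times Z$ be rigid along every $d\in E$. Then there are $\bar w\in C_1$, directions $d_1,\dots,d_r\in E$ with $0\le r\le m$, and a point $y^*\ge0$ with the following properties. Put $X_0=X$, $Z_0=Z$, $\sigma_j=s(d_j|Z_{j-1})$ and*

$$X_j=\{x\in X_{j-1}: d_j^T\nabla_2k(x,\cdot)\equiv\sigma_j\},\qquad Z_j=\{z\in Z_{j-1}:d_j^Tz=\sigma_j\},$$

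$$g_{x,z}(y)=k(x,y)+x^T\bar w-y^Tz.$$

(a) *$d_j^T\nabla_2k(x,y)\ge\sigma_j$ for all $x\in X_{j-1}$ and $y\in R^m$.*

(b) *If $(x,z)\in X\times Z$ lies outside $X_r\times Z_r$, then there is a $j$ such that $h_{x,z}(y+td_j)\to+\infty$ as $t\to+\infty$, for every $y$. In particular $X_r\times Z_r$ contains every pair in $X\times Z$ for which $h_{x,z}$ is bounded above on $R^m_+$.*

(c) *$g_{x,z}(y^*)\ge\lambda$ for all $(x,z)\in X_r\times Z_r$.*

**PROOF:** Let $\varphi(x)=\sup_{y\ge0}[k(x,y)-s(y|Z)]$. For $w\in C_1$ the function $\varphi(x)+x^Tw$ is a supremum of continuous quasiconvex functions. It is therefore lower semicontinuous and quasiconvex, and $X'=\{x\in X:\varphi(x)<\infty\}$ is convex. By (2), $\lambda=\inf_{X'}[\varphi(x)+s(x|C_1)]$. Sion's theorem on $X'\times C_1$ now gives $\bar w\in C_1$ with

$$\varphi(x)+x^T\bar w\ge\lambda\quad\text{for all }x\in X.\tag{5}$$

Each $h_{x,z}-g_{x,z}$ is a nonnegative constant. In case (ii), (5) shows that $g_{\bar x,\bar z}=\bar h$.

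Consider the closed convex sets

$$\{y:g_{x,z}(y)\ge c\},\qquad (x,z)\in X\times Z,\quad c<\lambda.\tag{6}$$

Any finitely many of them meet in $R^m_+$. To see this, apply Sion's theorem to $k(x,y)+x^T\bar w-s(y|Z)$, with $y\ge0$ and with $x$ in the convex hull of the finitely many points concerned, and use (5).

Suppose that $d_1,\dots,d_{j-1}$ have been chosen, and that $X_{j-1}\times Z_{j-1}$ contains all pairs for which $h_{x,z}$ is bounded above on $R^m_+$. Such pairs exist by (4). Apply Helly's theorem to those sets (6) which have $(x,z)\in X_{j-1}\times Z_{j-1}$. If they have a common point $y^*\ge0$, stop with $r=j-1$. Then (c) holds.

Otherwise they have a common recession direction $d_j\ge0$, along which at least one of the corresponding $h_{x,z}$ is not flat. We have $d_j\in E$, because in case (ii) the family includes all the sets $\{\bar h\ge c\}$ with $c<\lambda$. By Lemma 1(b),

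$$d_j^T\nabla_2k(x,y)\ge d_j^Tz\qquad(x\in X_{j-1},\ z\in Z_{j-1},\ y\in R^m).$$

This proves (a). It also shows that, among these pairs, $h_{x,z}$ is flat along $d_j$ exactly when $(x,z)\in X_j\times Z_j$. For the other pairs it tends to $+\infty$ along $d_j$. This gives (b) and allows the construction to continue.

All $h_{x,z}$ with $(x,z)\in X_{j-1}\times Z_{j-1}$ are flat along $d_1,\dots,d_{j-1}$, so $d_j$ is not in the span of these directions. The construction therefore stops with $r\le m$. □

We now retrace these steps from $X_r$ to $X$, keeping a minimiser fixed.

**LEMMA 4.** *In Lemma 3, assume also that (H) holds and that each $d_j^T\nabla_2k$ is a polynomial. Then each $X_j$ is a polyhedron. If $u$ minimises $f_{y^*,\bar w}$ on $X_r$, then for every $\varepsilon>0$ there is a $v\ge0$ such that $u$ minimises $f_{v,\bar w}$ on $X$ and*

$$k(u,v)+u^T\bar w-s(v|Z)\ge\lambda-\varepsilon.$$

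*One may take $\varepsilon=0$ if $r=0$, or if $Z$ is a polytope, or if $Z_r$ meets the relative interior of $Z$.*

**PROOF:** Fix $j$ and $y$, write $d=d_j$ and $\sigma=\sigma_j$, and put

$$\phi_t(x)=k(x,y+td)+x^T\bar w-t\sigma.$$

This is pseudoconvex in $x$ for every real $t$. It is nondecreasing in $t$ if $x\in X_{j-1}$, and independent of $t$ if $x\in X_j$. Fix also some $z\in Z_j$.

Suppose that $X_{j-1}$ is a polyhedron, and let $x$ lie between two points of $X_j$. By quasiconvexity $\phi_t(x)$ is bounded above in $t$, hence bounded for $t\ge0$. So $h_{x,z}$ is flat along $d$, that is, $x\in X_j$. Thus $X_j$ is convex. The polynomial equations defining it then hold on its affine hull. Hence $X_j$ is the intersection of $X_{j-1}$ with that hull, and is a polyhedron.

Now suppose that $y\ge0$ and that $u$ minimises $f_{y,\bar w}$ on $X_j$. For $x\in X_{j-1}$ let

$$\gamma_x(t)=(x-u)^T\nabla\phi_t(u)=\lim_{\theta\downarrow0}\frac{\phi_t(u+\theta(x-u))-\phi_0(u)}{\theta}.$$

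This function is nondecreasing, and it is nonnegative if $x\in X_j$. Suppose that $\gamma_x(t)<0$ for all real $t$. Pseudoconvexity gives $\phi_t(u-\theta(x-u))\ge\phi_0(u)$ for all $t$ and all $\theta>0$. Then $x\in X_j$ by Lemma 2, a contradiction. Hence each $\gamma_x(t)$ is nonnegative for large $t$.

The cone generated by $X_{j-1}-u$ is finitely generated, so for large $t$ we have $\gamma_x(t)\ge0$ for all $x\in X_{j-1}$ at once. By pseudoconvexity, $u$ then minimises $f_{y+td,\bar w}$ on $X_{j-1}$. Moreover

$$k(u,y+td)-s(y+td|Z_{j-1})=k(u,y)-\max_{\zeta\in Z_{j-1}}\,[y^T\zeta-t(\sigma-d^T\zeta)].$$

By compactness this tends to $k(u,y)-s(y|Z_j)$ as $t\to\infty$. It equals its limit for large $t$ if $Z_{j-1}$ is a polytope or if $Z_j=Z_{j-1}$.

Start from $y^*$, which satisfies Lemma 3(c), and carry out this step for $j=r,\dots,1$ with $t$ large each time. This produces $v$. For the last assertion, note that faces of polytopes are polytopes, and that every $Z_j$ equals $Z$ if $Z_r$ meets the relative interior of $Z$. □

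The next lemma takes the place of the Fritz John conditions in [12].

**LEMMA 5.** *Assume (H). Let $\bar x\ge0$ and $\bar z\in C_2$, let $\bar h=h_{\bar x,\bar z}$ attain its maximum $\lambda$ on $R^m_+$, and let $E$ be the set of nonnegative recession directions of $\{\bar h\ge\lambda\}$. Suppose that*

(a) *$d^T\nabla_2k$ is a polynomial for every $d\in E$;*

(b) *$h_{x,z}(y)\ge\lambda$ whenever $x\ge0$, $z\in C_2$ and $y$ is a local maximiser of $h_{x,z}$ on $R^m_+$.*

*Then there is a $\bar w\in C_1$ such that, for every $\varepsilon>0$, some $v\ge0$ satisfies*

$$\nabla f_{v,\bar w}(\bar x)\ge0,\qquad \bar x^T\nabla f_{v,\bar w}(\bar x)=0,\qquad f_{v,\bar w}(\bar x)\ge\lambda-\varepsilon.\tag{7}$$

*One may take $\varepsilon=0$ if*

$$E=\{0\},\quad\text{or}\quad C_2-R^m_+\text{ is a polyhedron},\quad\text{or}\quad\bar z\in\operatorname{ri}C_2.\tag{8}$$

**PROOF:** Let $V$ be the span of $E$, and $\pi$ the orthogonal projection onto $V^\perp$. For $d\in V$ the function $d^T\nabla_2k$ is a polynomial, so every $h_{x,z}$ is rigid along $d$. For $d\in E$ the function $\bar h$ is constant on the half-line with direction $d$ from a maximiser, so it is flat along $d$. Hence $\bar h=\bar h\circ\pi$.

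The closed convex set $A=\{a\in\pi R^m_+:\bar h(a)\ge\lambda\}$ is compact. Indeed, a recession direction of $A$ has the form $\pi d$ with $d\ge0$. Then $d$ is a recession direction of $\{\bar h\ge\lambda\}$, so $d\in E$ and $\pi d=0$. Choose $\rho>\max_A|a|$, and choose $\lambda'<\lambda$ such that $\bar h(y)\le\lambda'$ whenever $y\ge0$ and $|\pi y|=\rho$.

*Step 1. If $d\in V$, every $h_{x,z}$ is nondecreasing along $d$ or along $-d$.* Suppose that the polynomial $t\mapsto k(x,td)$ has positive even degree. By quasiconcavity its leading coefficient is negative. Fix $w\in C_1$ and let

$$q(\xi,t)=k(\xi,td)-t\,d^T\bar z+\xi^Tw.$$

Quasiconvexity in $\xi$ gives, for $\theta>0$,

$$q(\bar x,0)=q(\bar x,t)\le\max\{q(x,t),\ q(\bar x-\theta(x-\bar x),t)\}.$$

The first entry tends to $-\infty$ as $|t|\to\infty$, so the second is bounded below in $t$. By Lemma 2, $h_{x,\bar z}$ is flat along $d$, a contradiction. Thus $t\mapsto h_{x,z}(td)$ is constant or has odd degree. It is bounded below on one of the two half-lines, and Lemma 1(b) applies.

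*Step 2. We have $\sup_{y\ge0}h_{x,z}(y)\ge\lambda$ for all $(x,z)\in R^n_+\times C_2$ near $(\bar x,\bar z)$.* Let $W$ be the set of $y\ge0$ whose support contains the support of no nonzero vector of $V$. It is a union of faces of $R^m_+$, and $\pi$ is injective on the span of each of them. Hence $W_\rho=\{y\in W:|\pi y|\le\rho\}$ is compact.

We may suppose that $h=h_{x,z}$ is bounded above on $R^m_+$. If $y\ge0$ is not in $W$, take a nonzero $d\in V$ whose support lies in that of $y$, with its sign chosen so that $h$ is nondecreasing along $d$. If $d\ge0$, then $h$ is flat along $d$ by Lemma 1(b), and we replace $d$ by $-d$. In either case we can move from $y$ along $d$ until a further coordinate vanishes. Repeating this, we find for every $y\ge0$ a point $y'\in W$ with

$$\pi y'=\pi y,\qquad h(y')\ge h(y).\tag{9}$$

In particular the maximum of $\bar h$ on $W_\rho$ is $\lambda$. For $(x,z)$ near $(\bar x,\bar z)$ we have $|h-\bar h|<(\lambda-\lambda')/2$ on $W_\rho$. A maximiser $y$ of $h$ on $W_\rho$ then has $|\pi y|<\rho$. By (9) it is a local maximiser on $R^m_+$, and (b) gives $h(y)\ge\lambda$.

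*Step 3. Construction of $v$.* If $C_2-R^m_+$ is a polyhedron, let $Q$ be a polytope as in (3) containing $\bar z$. Otherwise let $Q=C_2$. By Step 2, (4) holds for

$$X=\{x\ge0:\|x-\bar x\|_\infty\le\delta\},\qquad Z=\bar z+\delta(Q-\bar z),$$

if $\delta\in(0,1]$ is small. Apply Lemma 3 in case (ii). Then $(\bar x,\bar z)\in X_r\times Z_r$, and for $x\in X_r$,

$$g_{x,\bar z}(y^*)\ge\lambda\ge\bar h(y^*)\ge g_{\bar x,\bar z}(y^*).$$

So $\bar x$ minimises $f_{y^*,\bar w}$ on $X_r$. Take $v$ from Lemma 4, with $u=\bar x$ and with $\delta\varepsilon$ in place of $\varepsilon$. Then $\bar x$ is a local minimiser of $f_{v,\bar w}$ on $R^n_+$, which gives the first two relations in (7).

Put $\alpha=g_{\bar x,\bar z}(v)\le\lambda$ and $\beta=s(v|C_2)-v^T\bar z$. The inequality of Lemma 4 reads $\alpha-\delta\beta\ge\lambda-\delta\varepsilon$. Hence

$$\delta(\lambda-\alpha+\beta)\le\lambda-\alpha+\delta\beta\le\delta\varepsilon.$$

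Since $f_{v,\bar w}(\bar x)=\alpha-\beta$, this is the third relation. Under (8), one of the conditions for $\varepsilon=0$ in Lemma 4 holds. □

### 3. THE WOLFE TYPE PAIR

The first pair of [12] is the following.

**Problem (P)**

$$\begin{aligned}\text{minimise }\ &k(x,y)+s(x|C_1)-y^T\nabla_2k(x,y)\\&\nabla_2k(x,y)-z\le0,\quad x\ge0,\quad z\in C_2.\end{aligned}$$

**Problem (D)**

$$\begin{aligned}\text{maximise }\ &k(u,v)-s(v|C_2)-u^T\nabla_1k(u,v)\\&\nabla_1k(u,v)+w\ge0,\quad v\ge0,\quad w\in C_1.\end{aligned}$$

Let $k$ be convex in $x$ and concave in $y$. For feasible points, (1) gives

$$h_{x,z}(y)-y^T\nabla h_{x,z}(y)\ \ge\ h_{x,z}(v)\ \ge\ f_{v,w}(x)\ \ge\ f_{v,w}(u)-u^T\nabla f_{v,w}(u),\tag{10}$$

the first inequality being valid for every $v\ge0$. The outer terms are the two objectives, so this is weak duality [12, Theorem 1].

Given an optimal solution $(\bar x,\bar y,\bar z)$, write $\bar h=h_{\bar x,\bar z}$. A vector $d\ge0$ is *degenerate* if $\bar h(\bar y+td)$ is constant for $t\ge0$.

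**THEOREM 1.** (Strong duality) *Let $k$ be convex in $x$ and concave in $y$ on $R^n\times R^m$, let $(\bar x,\bar y,\bar z)$ be optimal for (P), and let $E$ be the set of degenerate directions. Suppose that $\bar h$ is constant on the whole line $\bar y+Rd$ for every $d\in E$. Then $\sup(D)=\min(P)$, and the supremum is approached by feasible points $(\bar x,v,\bar w)$ with $\bar w$ fixed. If (8) holds, one such point is optimal for (D).*

**PROOF:** The nonempty upper level sets of the concave function $\bar h$ all have the same recession directions [14, Theorem 8.7]. Since $\nabla\bar h(\bar y)\le0$, the nonnegative ones are exactly the degenerate directions. By hypothesis their negatives are recession directions too, so $\bar h$ is flat along each of them. By (10) and Helly's theorem, $\bar h$ attains a maximum $\lambda\le\min(P)$ on $R^m_+$.

If $x\ge0$, $z\in C_2$ and $y$ is a local maximiser of $h_{x,z}$ on $R^m_+$, then $(x,y,z)$ is feasible for (P) with objective value $h_{x,z}(y)$. Hence $\lambda=\min(P)$, and condition (b) of Lemma 5 holds.

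To verify condition (a), let $d\in E$. For all $x$ and $y$,

$$k(x,y+td)+k(2\bar x-x,y+td)\ge2k(\bar x,y+td),$$

and the right side is affine in $t$. A concave function on $R$ with an affine minorant is affine. So the left side is affine in $t$, and hence so is each of its two concave terms. The slope of $t\mapsto k(x,y+td)$ does not depend on $y$, by concavity. Thus $k(x,y+td)=k(x,y)+t\,a(x)$. Dividing by $|t|$ and letting $t\to\pm\infty$, we see that $a$ and $-a$ are convex. Therefore $d^T\nabla_2k=a$ is affine.

Lemma 5 now applies. By (7), $(\bar x,v,\bar w)$ is feasible for (D) with value at least $\lambda-\varepsilon$. Weak duality completes the proof. □

Suppose that $k$ is twice continuously differentiable and $\nabla_2^2k(\bar x,\bar y)$ is nonsingular. Then $E=\{0\}$. The resulting equality in (10) gives $\bar h(v)\ge\bar h(\bar y)+(v-\bar y)^T\nabla\bar h(\bar y)$, which forces $v=\bar y$. Together with the symmetric statement for (D), this recovers [12, Corollary 1]. The condition on lines in Theorem 1 also holds whenever $k(\bar x,\cdot)$ is real analytic, so we have the following.

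**COROLLARY 1.** *Let $k$ be real analytic and convex-concave on $R^n\times R^m$. If (P) or (D) has an optimal solution, then $\inf(P)=\sup(D)$. If in addition $C_1$ and $C_2$ are polytopes, both problems have optimal solutions.*

### 4. THE MOND-WEIR TYPE PAIR

The second pair of [12] is the following.

**Problem (P1)**

$$\begin{aligned}\text{minimise }\ &k(x,y)+s(x|C_1)-y^Tz\\&\nabla_2k(x,y)-z\le0,\quad y^T[\nabla_2k(x,y)-z]\ge0,\quad x\ge0,\quad z\in C_2.\end{aligned}$$

**Problem (D1)**

$$\begin{aligned}\text{maximise }\ &k(u,v)-s(v|C_2)+u^Tw\\&\nabla_1k(u,v)+w\ge0,\quad u^T[\nabla_1k(u,v)+w]\le0,\quad v\ge0,\quad w\in C_1.\end{aligned}$$

The objectives are $h_{x,z}(y)$ and $f_{v,w}(u)$. The first two constraints of (P1) say exactly that $(v-y)^T\nabla h_{x,z}(y)\le0$ for all $v\ge0$, and similarly for (D1). Under (H+), feasible points therefore satisfy

$$h_{x,z}(y)\ge\sup_{R^m_+}h_{x,z},\qquad f_{v,w}(u)\le\inf_{R^n_+}f_{v,w}.\tag{11}$$

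With (1), this gives weak duality [12, Theorem 3]. Degenerate directions are defined as in Section 3.

**THEOREM 2.** (Strong duality) *Assume (H). Let $(\bar x,\bar y,\bar z)$ be optimal for (P1), and let $E$ be the set of degenerate directions. Suppose that $d^T\nabla_2k$ is a polynomial in $(x,y)$ for every $d\in E$. Then $\sup(D1)=\min(P1)$, and the supremum is approached by feasible points $(\bar x,v,\bar w)$ with $\bar w$ fixed. If (8) holds, one such point is optimal for (D1).*

**PROOF:** Let $\lambda=\bar h(\bar y)=\min(P1)$. Since $\bar y$ need not be nonnegative, we first show that $\bar h$ attains the value $\lambda$ on $R^m_+$. For $0\le\tau\le1$ put

$$Y_\tau=R^m_++\{\theta\bar y:0\le\theta\le\tau\}.$$

The constraints give $(y-\bar y)^T\nabla\bar h(\bar y)\le0$ on $Y_1$, so $\bar h\le\lambda$ on $Y_1$. It follows that $E$ is the set of nonnegative recession directions of $\{\bar h\ge\lambda\}$. By Lemma 1(a), $\bar h$ is flat along each of them.

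Define $\pi$ as in the proof of Lemma 5. The polyhedron $\pi Y_1$ has recession cone $\pi R^m_+$, so the argument given there shows that $A_1=\{a\in\pi Y_1:\bar h(a)\ge\lambda\}$ is compact. It contains $\pi\bar y$. Choose $\rho>\max_{A_1}|a|$, and choose $\lambda'<\lambda$ with $\bar h(a)\le\lambda'$ whenever $a\in\pi Y_1$ and $|a|=\rho$.

By compactness there is a least $\tau_0$ such that $\pi Y_{\tau_0}$ meets $A_1$. Suppose that $\tau_0>0$. For $\tau$ slightly smaller than $\tau_0$, the maximum of $\bar h$ on $\{a\in\pi Y_\tau:|a|\le\rho\}$ lies strictly between $\lambda'$ and $\lambda$. It is thus attained at a point $\pi y$ with $y\in Y_\tau$ and $|\pi y|<\rho$. Then $y$ is a local maximiser of $\bar h$ on the convex set $Y_\tau\supset R^m_+$. Hence $(\bar x,y,\bar z)$ is feasible for (P1) with value less than $\lambda$, which is impossible. So $\tau_0=0$, and the maximum of $\bar h$ on $R^m_+$ is $\lambda$.

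Condition (b) of Lemma 5 holds because the local maximisers mentioned there give feasible points of (P1). By (7), $(\bar x,v,\bar w)$ is feasible for (D1) with value at least $\lambda-\varepsilon$. Weak duality completes the proof. □

If $k$ is twice continuously differentiable, every degenerate $d$ satisfies $d^T\nabla_2^2k(\bar x,\bar y)d=0$. A definite Hessian therefore gives $E=\{0\}$. By (1), the optimal $v$ has $\bar h(v)\ge\lambda$. So $\bar h$ is constant on the segment $[\bar y,v]\subset Y_1$, and $v=\bar y$. Under (H) this recovers [12, Theorem 4], without the condition $\nabla_2k(\bar x,\bar y)\ne\bar z$.

We next drop the assumption that an optimal solution exists. As usual, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

**THEOREM 3.** (Equality of values) *Assume (H+). Let $k$ be a polynomial or, more generally, let all $f_{y,w}$ with $y\ge0$ and all $h_{x,z}$ with $x\ge0$ be rigid. If (P1) or (D1) is feasible, then $\inf(P1)=\sup(D1)$.*

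**PROOF:** A polynomial kernel has the stated rigidity by Lemma 1(a). By (11) and Lemma 1(c),

$$\inf(P1)=\inf_{x\ge0,\,z\in C_2}\ \sup_{R^m_+}h_{x,z},\qquad \sup(D1)=\sup_{y\ge0,\,w\in C_1}\ \inf_{R^n_+}f_{y,w}.\tag{12}$$

By symmetry we may assume that (P1) is feasible, and by weak duality that $\lambda=\inf(P1)$ is finite. Apply Lemma 3 in case (i), with $X=R^n_+$ and $Z=C_2$. Put

$$Y=y^*+R_+d_1+\dots+R_+d_r,\qquad F(x,y)=f_{y,\bar w}(x),\qquad G(x)=\sup_{y\in Y}F(x,y).$$

For $x\ge0$, (2) gives $G(x)=\min_{z\in C_2}\sup_Yg_{x,z}$. By Lemma 3(b) and (c), each $g_{x,z}$ is either unbounded above on $Y$, or constant on $Y$ with value at least $\lambda$. Consequently $G\ge\lambda$ on $R^n_+$, and $G$ is finite on $X_r$. Moreover, if $x\ge0$ and $G(x)<\infty$, then $g_{x,z}\ge\lambda$ on $Y$ for some $z\in C_2$. For such $x$ we get

$$F(x,y)\ge\lambda-s(y|C_2)-s(-y|C_2)\qquad(y\in Y).\tag{13}$$

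Suppose that $\sup(D1)<c<\lambda$, and consider the sets $\{x:F(x,y)\le c\}$ with $y\in Y$. Any finitely many of them meet in $R^n_+$, by (12) and Sion's theorem on the convex hull of the corresponding points $y$. They have no common point in $R^n_+$, since $G\ge\lambda$.

By Helly's theorem and Lemma 1(b), there is an $e\ge0$ along which every $F(\cdot,y)$ with $y\in Y$ is nonincreasing, and along which one of them, say $F(\cdot,y')$, tends to $-\infty$. Take $x\in X_r$. Then $G(x+te)\le G(x)<\infty$ for all $t\ge0$. By (13), $F(x+te,y')$ is bounded below for $t\ge0$, a contradiction. □

**THEOREM 4.** (Attainment) *Let $k$ be a polynomial satisfying (H), and let $\inf(P1)$ be finite. Then (D1) has an optimal solution if $C_2-R^m_+$ is a polyhedron, or if (P1) has a feasible point with $z\in\operatorname{ri}C_2$.*

*Conversely, suppose that $C_2-R^m_+$ is not a polyhedron. Then, with $n=1$ and $C_1=\{0\}$, there is a kernel, affine in each argument, for which (P1) has an optimal solution and (D1) has none.*

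**PROOF:** Apply Lemma 3 in case (i) with $X=R^n_+$. In the first case take for $Z$ a polytope satisfying (3), and in the second take $Z=C_2$. By (2) and (12), $\lambda=\inf(P1)$. In the second case $Z_r$ meets $\operatorname{ri}Z$, by (11) and Lemma 3(b).

The set $X_r$ is a polyhedron by Lemma 4, and $f_{y^*,\bar w}$ is bounded below on it by Lemma 3(c). So it has a minimiser $u$ there, by Lemma 1(c). Lemma 4 with $\varepsilon=0$ gives $v\ge0$ such that $u$ minimises $f_{v,\bar w}$ on $R^n_+$ and $f_{v,\bar w}(u)\ge\lambda$. Thus $(u,v,\bar w)$ is optimal for (D1).

For the converse let $K=\{(v,\tau):v\ge0,\ \tau\ge s(v|C_2)\}$. We have

$$C_2-R^m_+=\{b:b^Tv\le\tau\text{ for all }(v,\tau)\in K\},\tag{14}$$

so $K$ is not polyhedral. By Mirkil's theorem there is a linear map $T=(\ell_1,\ell_2)$ into $R^2$ such that $TK$ is not closed. Using a supporting line at a missing boundary point, choose coordinates so that $\ell_1\ge0$ on $K$ and $(0,1)\in\overline{TK}\setminus TK$. Write $\ell_1=\beta\tau-b^Tv$, where necessarily $\beta\ge0$, and take $(v_i,\tau_i)\in K$ with $T(v_i,\tau_i)\to(0,1)$.

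Suppose that $\beta=0$. Then $b\le0$, and the coordinates of $v_i$ in the support of $b$ tend to $0$. Replace these coordinates by $0$. Since $s(\cdot|C_2)$ is Lipschitz, we return to $K$ after increasing $\tau_i$ by an amount tending to $0$. The new points have $\ell_1=0$ and $\ell_2\to1$. So $(0,1)\in TK$, a contradiction.

We may therefore take $\beta=1$ and, after subtracting a multiple of $\ell_1$ from $\ell_2$, assume that $\ell_2=a^Tv$. On $\{v\ge0:a^Tv\ge1\}$ the function $s(v|C_2)-b^Tv$ is then positive, and the points $v_i/a^Tv_i$ show that its infimum is $0$. Let

$$k(x,y)=b^Ty+x(a^Ty-1).$$

All feasible values of (D1) are negative, and those with $u=0$ approach $0$. By (14) there is a $z\in C_2$ with $z\ge b$. The point $(0,0,z)$ is feasible for (P1) with value $0$, and so it is optimal. □

**COROLLARY 2.** *Let $k$ be a polynomial satisfying (H), and let $C_1,C_2$ be polytopes. If $\inf(P1)$ or $\sup(D1)$ is finite, then the two problems have optimal solutions with the same first two components and the same value.*

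**PROOF:** Theorems 3 and 4 and symmetry give optimal solutions $(\bar x,\bar y,\bar z)$ and $(\bar u,\bar v,\bar w)$ with a common value $\lambda$. By (1) and (11), $\lambda\le f_{\bar v,\bar w}(\bar x)\le h_{\bar x,\bar z}(\bar v)\le\lambda$. So $\bar x$ minimises $f_{\bar v,\bar w}$ on $R^n_+$, and $\bar v$ maximises $h_{\bar x,\bar z}$ on $R^m_+$. Hence $(\bar x,\bar v,\bar z)$ and $(\bar x,\bar v,\bar w)$ are optimal. □

EXAMPLE 1. Let $n=m=1$, $C_1=[0,1]$, $C_2=\{0\}$ and $k=e^{-3x}+x(y+y^3)$. This kernel satisfies (H), although it is neither a polynomial nor concave in $y$. The feasible points of (P1) are the points $(0,y,0)$, and all are optimal. At each of them $\nabla_2^2k=0$ and $\nabla_2k=\bar z$, so both nondegeneracy conditions of [12] fail. Theorem 2 applies, since $\nabla_2k=x(1+3y^2)$. The point $(0,v,1)$ is optimal for (D1) exactly when $v\ge1$. In particular one cannot always take $v=\bar y$.

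In the next two examples $n=1$, $C_1=\{0\}$, $C_2=\{0\}$ and $k=(x-1)^2-x\,p(y)$, where $p>0$ and $\inf_{y\ge0}p(y)=0$. The kernel is convex in $x$, and $\min_{x\ge0}k(x,v)=-p(v)-p(v)^2/4$. Hence $\sup(D1)=0$.

EXAMPLE 2. Take $p(y)=e^{-y}$. Then (H) holds, and the first constraint of (P1) forces $x=0$. So $\min(P1)=1$. Thus "polynomial" cannot be replaced by "real analytic" in Theorems 2, 3 and 4.

EXAMPLE 3. Take $m=2$ and $p=q^2+y_1^2$, where $q=y_1^2y_2+y_1-1$. A feasible point of (P1) with $x>0$ would have $\nabla p\ge0$ and $y^T\nabla p\le0$. With $t=y_1y_2$ we have $q=y_1(t+1)-1$ and

$$\tfrac12\nabla p=\big(q(2t+1)+y_1,\ qy_1^2\big),\qquad \tfrac12y^T\nabla p=y_1[q(3t+1)+y_1].$$

If $y_1=0$, the first component of $\nabla p$ is negative. Otherwise $q\ge0$. If $y_1<0$, then $t<-1$, and the first component is again negative. If $y_1>0$, then $0\le q\le y_1(t+1)$ and $(t+1)(3t+1)\ge-1/3$ give $q(3t+1)\ge-y_1/3$, so $y^T\nabla p>0$.

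Hence every feasible point has $x=0$, and $\min(P1)=1$. Since $k(0,\cdot)$ is constant, pseudoconvexity and pseudoconcavity hold at all feasible points, as Hypothesis (H1) of [12] requires. That hypothesis therefore permits a duality gap even for a polynomial kernel.

### 5. SPECIAL CASES

Let $B$ and $C$ be symmetric positive semidefinite matrices, and take

$$C_1=\{Bw:w^TBw\le1\},\qquad C_2=\{Cz:z^TCz\le1\}.$$

The support functions are $\sqrt{x^TBx}$ and $\sqrt{y^TCy}$, and we obtain the square root pairs of [12, Section 4]; see also [6]. For an analytic convex-concave kernel, the Wolfe pair has no gap if one of its problems has an optimal solution. For a polynomial kernel satisfying (H), the Mond-Weir pair has no gap if one of its problems is feasible. In the latter case a finite dual value is attained if $C$ has rank at most one, or if some primal feasible point uses a vector $Cz$ with $z^TCz<1$.

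Some such condition is needed. For $B=0$, $C=I_2$ and $k=y_2+x(y_1-1)$, the primal minimum is $0$. The dual value is $\sup\{v_2-|v|:v\ge0,\ v_1\ge1\}=0$, and it is not attained.

Finally, let $C_1=\{0\}$ and $C_2=\{0\}$, which gives the differentiable pair of [13]. By (12), Corollary 2 becomes an existence theorem for saddle points. A polynomial $k$ which is pseudoconvex in $x$ and pseudoconcave in $y$ on $R^n\times R^m$ has a saddle point on $R^n_+\times R^m_+$ if and only if $\inf_{x\ge0}\sup_{y\ge0}k(x,y)$ is finite.
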